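\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\textbf{Part #1. #2}\ }

\title{On the Law of the Generalized Diversity Subsample\\ under Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Diversity Subsampling (g-DS) algorithm draws $n$ out of $N$ data points in $\mathbb R^q$ with weights $g/\hat f$, where $g$ is a target density and $\hat f$ estimates the data density $f$. \citet{shang23} expanded the joint density of the subsample for fixed $n$, under a model of independent estimation errors that standard estimators do not satisfy. We obtain the expansion, with remainder $o(N^{-1})$, for kernel estimators computed from the same data. It needs no smoothness of $f$ and allows any bandwidth $h\to0$ with $Nh^q/\log N\to\infty$. Both the variance term and the $N^{-1}$ term differ from those of the independent-error model. For continuous $f$ we then let $n$ grow, and find the total variation distance to an i.i.d.\ target sample up to $o(1)$, uniformly over $1\le n\le N$. Finally, uniform kernels give the pointwise rate $N^{-\min\{s/q,1\}}$ for $s$-H\"older $f$, up to logarithms. For $s\le q$ no selection rule has a better exponent.
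\end{abstract}

\section{Introduction}
One often wants to extract from a large data set a smaller one that resembles a sample from a prescribed distribution. The g-DS algorithm of \citet{sam22} does this without knowing the distribution of the data. Here we determine the asymptotic law of its output when the data density is estimated by a kernel method.

Let $X_1,\dots,X_N\in\mathbb R^q$ be independent with unknown density $f$, and let $g$ be the target density. Like \citet{shang23}, we study the two core steps of the algorithm.
\begin{enumerate}
\item Compute density estimates $\hat f(X_1),\dots,\hat f(X_N)$ from the data.
\item Draw $Z_1,\dots,Z_n$ one after another. Each draw picks a point $X_i$ not yet chosen, with probability proportional to $g(X_i)/\hat f(X_i)$ (uniformly, if all remaining weights vanish).
\end{enumerate}

For $\hat f=f$ this is sampling importance resampling without replacement, and \citet{skare} showed that the relative error of the joint density is $O(N^{-1})$ for fixed $n$. \citet{shin} give sharp guarantees for selecting a single point, also with known weights. \citet{thams} show that tests applied to resamples of size $o(\sqrt N)$ keep their level, and they allow sufficiently accurate estimated weights.

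The closest result is Theorem 2.1 of \citet{shang23}. It expands the joint density up to $o(N^{-1})$ for fixed $n$, assuming that
\begin{equation}\label{noise}
\hat f(X_i)/f(X_i)=1+\tau(X_i)+N^{-r_1}a_1(X_i)+N^{-r_2}b_1(X_i)\xi_i,\qquad r_1,r_2>1/3,
\end{equation}
where the $\xi_i$ are standard normal and independent of each other and of the data. For $\tau=0$ the resulting rate is $N^{-\min\{r_1,2r_2,1\}}$. That paper points out that neither the kernel density estimator (KDE) nor a Gaussian mixture satisfies \eqref{noise}, and it leaves actual estimators to future work.

We treat kernel estimators in three results.
\begin{itemize}
\item Theorem~\ref{t:fixed} gives the expansion to the same precision, with no independence assumption and no counterpart of $r_1,r_2>1/3$.
\item Theorem~\ref{t:grow} removes the restriction to fixed $n$. It identifies exactly the sizes for which the subsample is asymptotically i.i.d.\ from $g$.
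\item Theorem~\ref{t:rate} gives a faster rate than the balance of bias and variance in \eqref{noise} would allow, together with a lower bound for all selection rules.
\end{itemize}
A key cancellation comes from \citet{dp}. They found, under smoothness conditions, that $N^{-1}\sum_i g(X_i)/\hat f(X_i)$ converges faster than $N^{-1/2}$ when $\hat f$ is a KDE. Their subject is that sum, and ours is the law of the selected points.

\section{Assumptions and Main Results}
Write $S=\{g>0\}$ and $w=g/f$. Products containing the factor $g$, such as $w$, are zero outside $S$. For a function $\varphi$ on $S$ put
\[
\av\varphi=\int\varphi g,\qquad \overline\varphi=\varphi-\av\varphi,\qquad \|\varphi\|_g^2=\av{\varphi^2}.
\]
For a kernel $G$ put $G_h(u)=h^{-q}G(u/h)$. The symbol $O(N^{-\infty})$ means $O(N^{-a})$ for every $a$.

\begin{assumption}[The Density Estimator]\label{a:est}
The bandwidth $h=h_N$ tends to $0$, and $\lambda=Nh^q$ satisfies $\lambda/\log N\to\infty$. The kernels $K_1,\dots,K_M$ are even, bounded, Borel and Riemann integrable, vanish outside the unit ball, and have integral $1$. The real constants $\kappa_m$ and $c_m$ satisfy $\sum_mc_m=1$, and $K=\sum_mc_mK_m$. For a finite collection $\cX$ of points let
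\[
F_m(x;\cX)=\frac1\lambda\Big\{\kappa_m+\sum_{y\in\cX}K_m\Big(\frac{x-y}h\Big)\Big\},\qquad
r(x;\cX)=\sum_{m=1}^M\frac{c_m}{F_m(x;\cX)},
\]
with $r$ clipped to $[N^{-1},N]$, and $r=N$ if a denominator vanishes. The algorithm uses $1/\hat f(X_i)=r(X_i;\{X_j\}_{j\ne i})$.
\end{assumption}

For $M=1$, the choice $\kappa_1=K(0)$ is the ordinary KDE and $\kappa_1=0$ is the leave-one-out KDE. For the ordinary KDE with $K\ge0$ and $K(0)>0$, clipping never occurs once $N$ is large. The case $M>1$ allows bias cancellation across bandwidths, as in the ensemble estimators of \citet{swh}.

\begin{assumption}[Regularity Conditions]\label{a:reg}
The densities $f,g$ and the set $S$ are bounded. Put $f_m=(K_m)_h*f$ and $r_h=\sum_mc_m/f_m$. For all large $N$, the functions $f,f_1,\dots,f_M,r_h$ are bounded below on $S$ by a fixed positive constant.
\end{assumption}

The lower bounds hold if $f$ is continuous and positive at every point of the closure of $S$. They also hold if $M=1$, the kernel is nonnegative and bounded away from zero near the origin, and $f$ is bounded away from zero on a convex body containing $S$. So $f$ may jump, and $g$ may be uniform on the whole support of $f$.

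The marginal accuracy of the estimator is described by the deterministic quantities
\begin{equation}\label{bdef}
b_N(x)=f(x)\,E\,r(x;\{X_2,\dots,X_N\}),\qquad \mu_N=\av{b_N},\qquad \beta_N=b_N/\mu_N-1 .
\end{equation}
Let $p_N^n$ be the density of $(Z_1,\dots,Z_n)$ on $S^n$, in the version given by Lemma~\ref{l:dens}.

\begin{theorem}[Pointwise expansion]\label{t:fixed}
Let Assumptions~\ref{a:est} and~\ref{a:reg} hold. Fix $n\ge1$ and distinct points $z_1,\dots,z_n\in S$ that are Lebesgue points of $f$ and $g$; almost every point of $S^n$ qualifies. Then
\begin{equation}\label{main}
\frac{p_N^n(z_1,\dots,z_n)}{\prod_{k=1}^ng(z_k)}
=\prod_{k=1}^n\{1+\beta_N(z_k)\}+\frac1N\sum_{k=1}^n(n-k)\,w(z_k)+o(N^{-1}).
\end{equation}
Moreover, with $F_m=F_m(\cdot\,;\{X_2,\dots,X_N\})$, for every integer $d\ge1$ and uniformly on $S$,
\begin{align}
b_N&=f\sum_mc_m\sum_{j=0}^{2d-1}\frac{(-1)^jE(F_m-f_m)^j}{f_m^{\,j+1}}+O(\lambda^{-d}),\label{ball}\\
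b_N&=fr_h+\frac f\lambda\sum_mc_m\frac{(K_m^2-\kappa_mK_m)_h*f}{f_m^3}+O(\lambda^{-2}).\label{bone}
\end{align}
If each $K_m$ is a uniform density and $\kappa_m$ is its height, then
\begin{equation}\label{bflat}
b_N=fr_h+O(N^{-\infty}).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{s:A}. The expectations in \eqref{ball} are moments of i.i.d.\ sums. If $\lambda$ grows like any positive power of $N$, finitely many of them determine \eqref{main} up to $o(N^{-1})$.

\begin{remark}
Let $M=1$, let $K$ be radial with $m_2=\int u_1^2K(u)\,du$, and let $f$ be $C^2$. Then \eqref{bone} gives
\begin{equation}\label{second}
\beta_N=-\frac{m_2h^2}2\,\overline{(\Delta f/f)}+\frac{\int K^2-\kappa_1}{Nh^q}\,\overline{(1/f)}+o\Big(h^2+\frac1{Nh^q}\Big).
\end{equation}
Now take $\tau=0$ in \eqref{noise} and match its bias and variance to those of this KDE. The condition $r_1,r_2>1/3$ can then hold only for $q=1$. The expansion of \citet{shang23} has $\int K^2$ in place of $\int K^2-\kappa_1$, and its $N^{-1}$ coefficient is $-\sum_kk\,\overline w(z_k)$ in place of $\sum_k(n-k)w(z_k)$. Thus the dependence between $\hat f$ and the data changes both terms. By \eqref{bflat}, for the ordinary KDE with a uniform kernel, the variance of $\hat f$ does not affect $\beta_N$ at any polynomial order.
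\end{remark}

When $n$ grows, close pairs of selected points matter. Let $J=2K-K*K$, and for $x,z\in S$ let
\[
\psi(x,z)=\frac{J_h(x-z)}{\sqrt{f(x)f(z)}},\qquad \psi_1(x)=\av{\psi(x,\cdot)},\qquad
\psi^\circ(x,z)=\psi(x,z)-\psi_1(x)-\psi_1(z)+\av{\psi_1}.
\]
With $\ell_k=\beta_N-(k-1)\overline w/N$, define
\begin{equation}\label{Ldef}
L=\sum_{k=1}^n\ell_k(z_k)-\frac1N\sum_{l<k}\psi^\circ(z_k,z_l),\qquad
\sigma_{N,n}^2=\sum_{k=1}^n\|\ell_k\|_g^2+\frac{n(n-1)}{2N^2h^q}\int J^2\int w^2 .
\end{equation}
Let $Q$ be the law of $n$ independent draws from $g$. Let $\TV_{N,n}\in[0,1]$ be the total variation distance between $Q$ and the law of $(Z_1,\dots,Z_n)$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}[All subsample sizes]\label{t:grow}
Let Assumptions~\ref{a:est} and~\ref{a:reg} hold. Suppose that $f$ is continuous at every point of the closure of $S$, and that $\|\overline w\|_g>0$.
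\begin{enumerate}
\item[(a)] If $n=n_N$ and $\sigma_{N,n}$ is bounded, then under $Q$
\[
\log\frac{p_N^n(z_1,\dots,z_n)}{\prod_kg(z_k)}=L-\tfrac12\sigma_{N,n}^2+o_P(1).
\]
\item[(b)] As $N\to\infty$,
\[
\max_{1\le n\le N}\big|\TV_{N,n}-\{2\Phi(\sigma_{N,n}/2)-1\}\big|\to0 .
\]
\item[(c)] Put $n^*=\min\{\|\beta_N\|_g^{-2},\,Nh^{q/2},\,N^{2/3}\}$. Then $\TV_{N,n}\to0$ if and only if $n/n^*\to0$, and $\TV_{N,n}\to1$ if and only if $n/n^*\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{s:B}.

\begin{remark}
The three terms of $n^*$ come from the marginal error of the weights, the interaction of nearby points through $\hat f$, and the depletion of heavily weighted points. Consider the setting of \eqref{second}, with $m_2\ne0$ and with $1$, $1/f$, $\Delta f/f$ linearly independent in $L^2(g)$. If $\kappa_1\neq\int K^2$, then $\|\beta_N\|_g\asymp h^2+1/\lambda$, and the best exponent of $N$ in $n^*$ over all bandwidths is $\min\{2/3,\,4/(q+2)\}$. For the ordinary KDE with the uniform kernel, $\|\beta_N\|_g\asymp h^2$, and the best exponent is $\min\{2/3,\,8/(q+8),\,4/q\}$. The value $8/(q+8)$ is due to the interaction term, which is absent from \eqref{noise}.
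\end{remark}

For the last result, fix a bounded $g$ with bounded $S$, and let $s>0$. Let $\|\cdot\|_{C^s}$ be the H\"older norm on $\mathbb R^q$ based on derivatives up to order $\lceil s\rceil-1$. Let $\mathcal F$ be the class of densities with $\|f\|_{C^s}\le\Lambda$ and $\inf_Sf\ge\varepsilon_0>0$, and suppose that some member satisfies both inequalities strictly.

A \emph{selection rule} is any randomized choice of $n$ distinct indices that may use the data and $g$, but not $f$. Summing over the possible indices shows that its output has density
\begin{equation}\label{rule}
p_f(z)=\prod_{k=1}^nf(z_k)\int a(z,y)\prod_{i=1}^{N-n}f(y_i)\,dy ,
\end{equation}
where $a\ge0$ does not depend on $f$.

\begin{theorem}[Optimal pointwise rate]\label{t:rate}
Fix distinct Lebesgue points $z_1,\dots,z_n\in S$ of $g$.
\begin{enumerate}
\item[(a)] Take $M=\lceil s\rceil$, $c_m=(-1)^{m-1}\binom Mm$ and $\lambda=\log^2N$. Let $K_m$ be the uniform density on the ball of radius $m/M$, and let $\kappa_m$ be its height. Then
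\[
\sup_{f\in\mathcal F}\Big|\frac{p_N^n(z)}{\prod_kg(z_k)}-1\Big|=O\Big\{\Big(\frac{\log^2N}N\Big)^{s/q}+\frac1N\Big\}.
\]
For $s>q$ the relative error equals $N^{-1}\sum_k(n-k)w(z_k)+o(N^{-1})$.
\item[(b)] There is $c>0$ such that, for all large $N$, every selection rule satisfies
\[
\sup_{f\in\mathcal F}\Big|\frac{p_f(z)}{\prod_kg(z_k)}-1\Big|\ge cN^{-s/q}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{s:C}.

\begin{remark}
With bias $h^s$ and variance $1/(Nh^q)$, the formula $N^{-\min\{r_1,2r_2,1\}}$ gives at best $N^{-s/(s+q)}$. Theorem~\ref{t:rate} raises the exponent to $\min\{s/q,1\}$. For $n=1$ and $s>q$ the error is $o(N^{-1})$, whereas the true density gives $-\overline w(z_1)/N+o(N^{-1})$.
\end{remark}

\section{Discussion}
Estimating $f$ from the data that are then subsampled has three effects. Each point's contribution to its own estimate offsets the variance of that estimate, the sum of the weights is stabilized, and nearby selected points interact. The first two help g-DS, and the third limits the size of a nearly independent subsample.

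Our theorems replace model \eqref{noise} and do not contain it as a special case. We assume that $f$ is bounded below on the bounded set $S$, whereas \citet{shang23} allows unbounded weights with finite moments. We do not cover kernels with unbounded support, data-driven bandwidths or Gaussian mixture estimators. A logarithmic gap remains in Theorem~\ref{t:rate} for $s\le q$, and we claim no optimality for $s>q$.

\appendix
\section{Proof of Theorem~\ref{t:fixed}}\label{s:A}
We begin with some conventions and four lemmas. The letter $C$ denotes constants independent of $N$. Each $o(1)$ is bounded by a deterministic null sequence, uniformly in the free points, indices and configurations. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-\infty})$. Such complements can be ignored in expectations of polynomially bounded quantities.

A \emph{configuration} is a multiset of at most $N$ points, and $\cX\pm y$ denotes insertion or deletion of $y$. Put
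\[
e(u)=h^{-q}1\{|u|\le h\},\qquad T(\cX)=\frac1N\sum_{x\in\cX}g(x)\,r(x;\cX-x).
\]
Then $e/N\le1/\lambda$ and $0\le T\le CN$. The first lemma is the exchangeability formula of \citet[Lemma A.1]{shang23}, which does not need independent errors.

\begin{lemma}\label{l:dens}
Let $Y=(Y_1,\dots,Y_{N-n})$ be the unselected points in their original order. On $S^n\times(\mathbb R^q)^{N-n}$, the pair $(Z,Y)$ has density
\[
\pi(z,y)=\prod_{i=1}^{N-n}f(y_i)\prod_{k=1}^n\Big(1-\frac{k-1}N\Big)\frac{f(z_k)W_k}{T_k}.
\]
Here $W_k=g(z_k)r(z_k;\cX-z_k)$ and $T_k=T(\cX)-N^{-1}\sum_{l<k}W_l$, where $\cX$ consists of all the $z_k$ and $y_i$. We take $p_N^n(z)=\int\pi(z,y)\,dy$.
\end{lemma}
\begin{proof}
There are $N!/(N-n)!$ ordered choices for the positions of $z_1,\dots,z_n$ in the data. The weights do not depend on the order of the data, so in each case these positions are drawn with probability $\prod_kW_k/(NT_k)$.
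\end{proof}

Call $\cX$ \emph{$\delta$-regular} if
\begin{equation}\label{regular}
\Big|\frac1N\sum_{y\in\cX}(gr_h)(y)-1\Big|\le\delta,\qquad
\Big|\frac1N\sum_{y\in\cX}a(y)G_h(x-y)-G_h*(af)(x)\Big|\le\delta,
\end{equation}
for all $x$ within distance $1$ of $S$ and all pairs $(a,G)$ among $(1,K_m)$, $(g/f_m^2,K_m)$ and $(g,1\{|\cdot|\le1\})$. We say \emph{regular} for $\delta_N$-regular, where $\delta_N\to0$ is deterministic and may be enlarged finitely many times. Regularity is preserved when we insert or delete a set $\mathcal Z$ of $o(N)$ points with $\sup_xN^{-1}\sum_{z\in\mathcal Z}e(x-z)=o(1)$. This includes any bounded number of points.

\begin{lemma}\label{l:reg}
If $n_N=o(N)$, an i.i.d.\ sample from $f$ of size $N'$ is regular w.o.p., uniformly in $N-n_N\le N'\le N$.
\end{lemma}
\begin{proof}
Since $f_m\to f$ almost everywhere, $\int gr_hf\to1$. The first condition then follows from Hoeffding's inequality.

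For the second, choose $\eta\to0$ with $\eta^{q+2}\lambda/\log N\to\infty$, and tile $\mathbb R^q$ by cubes of side $\eta h$. Only $O(N)$ cubes come within distance $2$ of $S$. The sum of $a$ over the sample points in one cube has variance $O(\eta^q\lambda)$. By Bernstein's inequality it is within $\eta^{q+1}\lambda$ of its mean, except with probability $2\exp(-\eta^{q+2}\lambda/C)$. So w.o.p.\ this holds for all these cubes.

Given $x$, bound $G((x-\cdot)/h)$ by its infimum and its supremum on each of the $O(\eta^{-q})$ relevant cubes. As $a\ge0$, the error in \eqref{regular} is at most $C(\eta+n_N/N+\omega)$. Here $\omega$ is the largest gap between upper and lower Darboux sums of $G$ on a grid of side $\eta$, and $\omega\to0$ by Riemann integrability.
\end{proof}

For $x\in S$ and $y\in\mathbb R^q$ define
\[
\gamma(x,y)=\sum_m\frac{c_m(K_m)_h(x-y)}{f_m(x)^2},\qquad
\iota(y)=(gr_h)(y)-\int_Sg(x)f(x)\gamma(x,y)\,dx .
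\]
The smallness of $\iota$ in the next lemma is the cancellation found by \citet{dp}.

\begin{lemma}\label{l:ins}
For regular $\cX$, $x\in S$ and $y\in\mathbb R^q$,
\begin{align}
r(x;\cX)&=r_h(x)+o(1),& N\{r(x;\cX+y)-r(x;\cX)\}&=-\gamma(x,y)+o(1)e(x-y),\label{insr}\\
T(\cX)&=1+o(1),& N\{T(\cX+y)-T(\cX)\}&=\iota(y)+o(1).\label{insT}
\end{align}
Moreover $|\iota|\le C$ and $\int|\iota|\to0$. At every Lebesgue point $z\in S$ of $f$ and $g$, we have $|\iota(z)|+(e*|\iota|)(z)\to0$.
\end{lemma}
\begin{proof}
We have $F_m(x;\cX)=f_m(x)+o(1)$, and inserting $y$ adds $(K_m)_h(x-y)/N=o(1)$. So there is no clipping, and the mean value theorem gives \eqref{insr}. The first part of \eqref{insT} follows from \eqref{insr} and \eqref{regular}. For the second, apply the same two displays to
\[
N\{T(\cX+y)-T(\cX)\}=g(y)r(y;\cX)+\sum_{x\in\cX}g(x)\{r(x;\cX-x+y)-r(x;\cX-x)\}.
\]

Next, $\iota=\sum_mc_m\{g/f_m-(K_m)_h*(gf/f_m^2)\}$ is bounded. Both $g/f_m$ and $gf/f_m^2$ are within $C|f_m-f|$ of $w$. Hence
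\[
|\iota|\le|w-K_h*w|+C\sum_m\big(|f_m-f|+e*|f_m-f|\big),
\]
and the right side tends to $0$ in $L^1$. The point $z$ is also a Lebesgue point of $w$. Put $v(y)=|f(y)-f(z)|+|w(y)-w(z)|$. For $|y-z|\le h$ the last display gives
\[
|\iota(y)|\le Cv(y)+Ch^{-q}\int_{|u-z|\le3h}v(u)\,du ,
\]
which proves the final claim.
\end{proof}

Say that a function $U$ of configurations has \emph{influence $u$ with envelope $u^*$} if $|u|\le Cu^*$ and
\[
N\{U(\cX+y)-U(\cX)\}=u(y)+o(1)u^*(y)\quad\text{for regular }\cX .
\]

\begin{lemma}\label{l:cov}
Let $U,V$ have influences $u,v$ with envelopes $u^*,v^*$, all these functions being polynomially bounded. Suppose that $\int(u^*+v^*+u^*v^*)f=O(1)$. If $Y$ is an i.i.d.\ sample from $f$ of size $N-O(1)$, then
\[
N\Cov\{U(Y),V(Y)\}=\int uvf-\int uf\int vf+o(1).
\]
\end{lemma}
\begin{proof}
Let $Y'$ be an independent copy of $Y$. Form $Y^{(i)}$ by replacing $Y_i$ with $Y_i'$, and $Y^{[i]}$ by replacing the first $i$ points. We use the standard identity \citep[cf.][]{chatterjee}
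\[
\Cov\{U(Y),V(Y)\}=\frac12\sum_iE\big[\{U(Y)-U(Y^{(i)})\}\{V(Y^{[i-1]})-V(Y^{[i]})\}\big].
\]
It follows by telescoping $V(Y)-V(Y')$ and exchanging $Y_i$ with $Y_i'$ in the $i$th term.

In that term, condition on all points except $Y_i$ and $Y_i'$. The two configurations that remain are regular w.o.p., by Lemma~\ref{l:reg}. So $N^2$ times the expectation equals $E[\{u(Y_i)-u(Y_i')\}\{v(Y_i)-v(Y_i')\}]+o(1)$. Summing over $i$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]\leavevmode
\proofpart{1}{The expansions of $b_N$.}
W.o.p.\ all the $F_m$ are within $o(1)$ of $f_m$, and there is no clipping. Expand $1/F_m$ about $f_m$. The remainder after $2d$ terms is at most $C(F_m-f_m)^{2d}$, whose mean is $O(\lambda^{-d})$ by Rosenthal's inequality. This proves \eqref{ball}. Direct calculation gives
\[
E(F_m-f_m)=\frac{\kappa_m}\lambda-\frac{f_m}N,\qquad
E(F_m-f_m)^2=\frac{(K_m^2)_h*f}\lambda-\frac{f_m^2}N+O(\lambda^{-2}),
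\]
and $E(F_m-f_m)^3=O(\lambda^{-2})$. With $d=2$ the terms in $1/N$ cancel, which leaves \eqref{bone}.

For a uniform kernel, $F_m=\kappa_m(1+B)/\lambda$, where $B\sim\mathrm{Bin}(N-1,p)$ and $p=h^qf_m/\kappa_m$. The elementary identity $E(1+B)^{-1}=\{1-(1-p)^N\}/(Np)$ gives
\[
E(1/F_m)=\{1-(1-p)^N\}/f_m .
\]
Since $1/F_m\le C\lambda$ and $(1-p)^N\le\exp(-\lambda/C)$, we obtain \eqref{bflat}. Note also that \eqref{bone} implies $b_N(z_k)\to1$ and $\mu_N\to1$.

\proofpart{2}{An expression for the density ratio.}
Let $Y$ now be an i.i.d.\ sample of size $N-n$, and put
\[
A_k=f(z_k)r(z_k;Y),\qquad \hat T=\max\{T(Y+z_1+\dots+z_n),1/2\}.
\]
For large $N$ the $z_k$ are more than $2h$ apart, so $W_k=w(z_k)A_k$ in Lemma~\ref{l:dens}. Since $W_k/T_k\le N$, irregular samples contribute $O(N^{-\infty})$ to $p_N^n(z)$. For regular $Y$, both $A_k$ and $\hat T$ are $1+o(1)$, and
\[
T_k=\hat T-\frac1N\sum_{l<k}w(z_l)+o(N^{-1}).
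\]
Therefore
\begin{equation}\label{reduce}
\frac{p_N^n(z)}{\prod_kg(z_k)}=E[A_1\cdots A_n\hat T^{-n}]+\frac1N\Big\{\sum_k(n-k)w(z_k)-\binom n2\Big\}+o(N^{-1}).
\end{equation}

\proofpart{3}{The means.}
By Lemma~\ref{l:ins}, $A_k$ has influence $u_k=-f(z_k)\gamma(z_k,\cdot)$ with envelope $e_k=e(z_k-\cdot)$. Also $\int u_kf=-f(z_k)r_h(z_k)\to-1$. Inserting $n-1$ further independent points turns $EA_k$ into $b_N(z_k)$, so
\begin{equation}\label{meanA}
EA_k=b_N(z_k)+(n-1)/N+o(N^{-1}).
\end{equation}
Next, $\mu_N=ET(\{X_1,\dots,X_N\})$. Inserting $z_1,\dots,z_n$ into $Y$ changes $ET$ by $o(N^{-1})$, because $\iota(z_k)\to0$. So does inserting $n$ independent points, because $\int|\iota|\to0$. Hence $E\hat T=\mu_N+o(N^{-1})$.

\proofpart{4}{The covariances.}
The product $A_1\cdots A_j$ has influence $\sum_{k\le j}u_k$ with envelope $\sum_{k\le j}e_k$, and the $e_k$ have disjoint supports. Lemma~\ref{l:cov} gives
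\[
\Cov(A_1\cdots A_j,A_{j+1})=-j/N+o(N^{-1}).
\]
By induction and \eqref{meanA},
\[
E[A_1\cdots A_n]=\prod_kEA_k-\frac1N\binom n2+o(N^{-1})=\prod_kb_N(z_k)+\frac1N\binom n2+o(N^{-1}).
\]
The variables $\hat T$ and $\hat T^{-n}$ have influences $\iota$ and $-n\iota$, with envelope $1$. By Lemmas~\ref{l:ins} and~\ref{l:cov}, both $\Var\hat T$ and $\Cov(A_1\cdots A_n,\hat T^{-n})$ are $o(N^{-1})$. As $\hat T\ge1/2$, Taylor's formula gives $E\hat T^{-n}=\mu_N^{-n}+o(N^{-1})$. Substituting in \eqref{reduce} proves \eqref{main}.
\end{proof}

\section{Proof of Theorem~\ref{t:grow}}\label{s:B}
For growing $n$ we do not expand the product in Lemma~\ref{l:dens} directly. We compute the conditional law of one selected point given the others, and recover the joint law from these conditionals. For other comparisons of laws through one-site conditionals, see \citet{rr} and \citet{bn}. Two propositions used in Part 5 are proved afterwards.

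\begin{proof}[Proof of Theorem~\ref{t:grow}]
By continuity and compactness, $f(y)=f(x)+o(1)$ uniformly for $x\in S$ and $|y-x|\le2h$. Hence $\sup_S|\beta_N|\to0$. For regular $\cX$, formula \eqref{insr} becomes
\begin{equation}\label{insc}
f(x)r(x;\cX)=1+o(1),\qquad
Nf(x)\{r(x;\cX+y)-r(x;\cX)\}=-\frac{K_h(x-y)}{f(x)}+o(1)e(x-y).
\end{equation}
When $|x-y|\le h$, the denominator $f(x)$ may be replaced by $f(y)$. We also have
\[
\sum_k\|\ell_k\|_g^2=n\Big\|\beta_N-\frac{n-1}{2N}\overline w\Big\|_g^2+\frac{n(n^2-1)}{12N^2}\|\overline w\|_g^2 .
\]
Since $\|\overline w\|_g>0$ and $\int J=1$, it follows that
\begin{equation}\label{order}
\sigma_{N,n}^2\asymp n\|\beta_N\|_g^2+\frac{n(n^2-1)}{N^2}+\frac{n(n-1)}{N\lambda}.
\end{equation}
In Parts 1--5 we assume that $\sigma_{N,n}$ is bounded. With $t=n/N$, this gives $t\to0$ and
\begin{equation}\label{range}
\|\beta_N\|_g^2+t^2+t/\lambda\le C/n .
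\end{equation}

\proofpart{1}{A truncation and the local counts.}
Replace each $T_k$ in $\pi$ by $\max\{T_k,1/2\}$. This can only decrease $\pi$. For regular data the weights are bounded and every $T_k$ is $1+o(1)$, so all draws lie in $S$ and nothing changes. The new function therefore has mass $1-O(N^{-\infty})$.

Let $P$ be its normalization. Then $P$ is within $O(N^{-\infty})$ of the true law of $(Z,Y)$ in total variation, and is at most twice that law. Upper bounds on probabilities and moments thus transfer to $P$. Below, $E$ refers to $P$.

Put
\[
\nu(y)=\frac1N\sum_{l=1}^ne(y-Z_l),\qquad H(y)=\frac1N\sum_{l=1}^n\frac{K_h(y-Z_l)}{f(Z_l)},
\]
and let $\nu_k$ and $H_k$ omit the term $l=k$. Given regular data and the earlier draws, a draw falls in a given ball of radius $h$ with probability at most $Ch^q$, by \eqref{regular}. So on regular data $\lambda\nu(y)$ is stochastically dominated by $\mathrm{Bin}(n,Ch^q)$.

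Choose $\varepsilon_N\to0$ with $\varepsilon_N/t\to\infty$ and $\varepsilon_N\lambda/\log N\to\infty$. The binomial second moment, Chernoff's bound and a cover of $S$ by $O(h^{-q})$ balls give
\begin{equation}\label{nu}
\sup_yE\nu(y)^2\le C(t^2+t/\lambda)\le C/n,\qquad \sup_y\nu(y)\le\varepsilon_N\quad\text{w.o.p.}
\end{equation}
Always $\int\nu\le Ct$ and $|H|\le C\nu$. When $\sup\nu\le\varepsilon_N$, deleting any set of selected points preserves regularity.

For random functions on $S$ write $\|\xi\|^2=E\av{\xi^2}$. Write $\xi\approx\xi'$ if $\|\xi-\xi'\|=o(n^{-1/2})$, uniformly in any indices. Centering and conditional expectation are contractions for this norm. Let $\cE$ denote any function on $\mathbb R^q$ with
\[
|\cE(y)|\le Ct|\iota(y)|+o(1)\{t+\nu(y)\}.
\]
By \eqref{range}, \eqref{nu}, Lemma~\ref{l:ins} and Minkowski's inequality,
\begin{equation}\label{negl}
\|\nu\|+\|e*\nu\|=O(n^{-1/2}),\qquad \cE\approx0,\qquad e*|\cE|\approx0,\qquad \int|\cE|f=o(t).
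\end{equation}

\proofpart{2}{The law of one point given all the others.}
Fix $N-1$ of the points. Assume that they form a regular configuration, and that the selected ones among them contribute at most $\varepsilon_N$ to $\sup\nu$. This event depends only on the fixed points and holds w.o.p.

As a function of the remaining point, $\pi$ is proportional to that point's own factor times $\exp(D)$. The own factor is $f(y)$ for an unselected point at $y$, and $f(x)W_k$ for the $k$th selected point at $x$. The exponent $D$ is the change that the insertion causes in
\[
\sum_{l\text{ fixed}}\log W_l-\sum_{l=1}^n\log T_l .
\]
Before the insertion, a missing selected point has weight $0$.

Suppose first that the remaining point is $Y_i=y$. By \eqref{insc} the first sum changes by $-H(y)+o(1)\nu(y)$. By \eqref{insT} each $T_l=1+o(1)$ changes by
\[
N^{-1}\{\iota(y)+o(1)+O(\nu(y))\}=N^{-1}\{\iota(y)+o(1)\}.
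\]
So $D=-H+\cE$, and $\sup|D|=o(1)$. Since $\int Hf=t+o(t)$, the conditional density of $Y_i$ is
\begin{equation}\label{condY}
\pi_i(y)=f(y)\{1+t-H(y)+\cE(y)\}.
\end{equation}

Suppose next that the remaining point is $Z_k=x$, and call the event above $\mathcal G_k$. Each $T_l$ with $l>k$ now also loses $W_k/N=\{w(x)+o(1)\}/N$. Let $\rho_k^*$ be the conditional density of $Z_k$ given $(Z_{-k},Y)$, relative to $g$. On $\mathcal G_k$,
\[
\rho_k^*=\frac{A\exp(D)}{\av{A\exp(D)}},\qquad A(x)=f(x)r(x;Z_{-k}+Y),\qquad D=-H_k+\frac{n-k}Nw+\cE .
\]
On this event $A=1+o(1)$. Therefore
\[
A\exp(D)=A+D+o(1)|D|,\qquad \overline A=o(1),\qquad \av{A\exp(D)}=\av A+O(t).
\]

We claim that $\|\av A-\mu_N\|=O(N^{-1/2})$. The function $U(\cX)=\av{fr(\cdot\,;\cX)}$ has a bounded influence with envelope $1$. Under the true law, $U(\{X_2,\dots,X_N\})$ has mean $\mu_N$, and it has variance $O(N^{-1})$ by Lemma~\ref{l:cov}. On regular data it differs from $\av A$ by $O(N^{-1})$, because both are within $O(N^{-1})$ of $U(\{X_1,\dots,X_N\})$. This proves the claim.

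Since $\rho_k^*-1=\overline{A\exp(D)}/\av{A\exp(D)}$ on $\mathcal G_k$, these estimates give
\begin{equation}\label{condZ}
1_{\mathcal G_k}\rho_k^*-1\approx\overline A/\mu_N-\overline{H_k}+\frac{n-k}N\overline w .
\end{equation}

\proofpart{3}{Averaging over the unselected points.}
We show that
\begin{equation}\label{post}
E[A\mid Z_{-k}]\approx b_N-H_k+K_h*H_k .
\end{equation}
Let $Y'$ be an independent i.i.d.\ sample from $f$ of size $N-n$. Apply \eqref{insc} while inserting $Z_{-k}$ into $Y$, one point at a time. Apply it again while inserting $n-1$ independent points into $Y'$. This gives
\begin{equation}\label{two}
A\approx fr(\cdot\,;Y)-H_k,\qquad fEr(\cdot\,;Y')\approx b_N+t .
\end{equation}

To compare $Y$ with $Y'$ we use Lindeberg's replacement method. Put $\cY_i=\{Y_1,\dots,Y_{i-1},Y'_{i+1},\dots,Y'_{N-n}\}$. Then
\[
r(x;Y)-r(x;Y')=\sum_{i=1}^{N-n}\{r(x;\cY_i+Y_i)-r(x;\cY_i+Y_i')\}.
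\]
All the $\cY_i$ are regular w.o.p. Indeed, under the true law, $\cY_i$ arises by deleting selected points from $\{X_1,\dots,X_j,Y'_{i+1},\dots,Y'_{N-n}\}$ for some $j$ with $i-1\le j\le i-1+n$. Now use Lemma~\ref{l:reg}, a union bound over $(i,j)$, and \eqref{nu}.

Multiply the $i$th term of the sum by $f(x)$, and take its conditional mean given everything except $Y_i$ and $Y_i'$. By \eqref{insc} and \eqref{condY}, the result is w.o.p.
\begin{align*}
&f(x)\int\{r(x;\cY_i+y)-r(x;\cY_i)\}\{\pi_i(y)-f(y)\}\,dy\\
&\qquad=\frac1N\int\{-K_h(x-y)+o(1)e(x-y)\}\{t-H(y)+\cE(y)\}\,dy\\
&\qquad=\frac1N\big\{-t+K_h*H(x)+O\big(e*|\cE|(x)\big)\big\}.
\end{align*}
It is always $O(N)$. There are $N\{1+o(1)\}$ terms, so \eqref{negl} yields
\[
fE[r(\cdot\,;Y)\mid Z]-fEr(\cdot\,;Y')\approx-t+K_h*H .
\]
Also $\|K_h*(H-H_k)\|^2\le C/(N\lambda)=o(1/n)$. Together with \eqref{two}, this shows $E[A\mid Z]\approx b_N-H_k+K_h*H_k$. The right side depends only on $Z_{-k}$, so \eqref{post} follows.

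\proofpart{4}{The law of one selected point given the other selected points.}
The conditional density of $Z_k$ given $Z_{-k}$, relative to $g$, is $\rho_k=\tilde\rho_k+\zeta_k$, where
\[
\tilde\rho_k=E[1_{\mathcal G_k}\rho_k^*\mid Z_{-k}],\qquad \zeta_k=E[1_{\mathcal G_k^c}\rho_k^*\mid Z_{-k}].
\]
Here $E\av{\zeta_k}=P(\mathcal G_k^c)=O(N^{-\infty})$. The clipping of $r$ and the truncation in Part 1 give the crude bound $\rho_k\le(CN)^{3n}\le\exp(N^2)$.

We have $\overline{b_N}/\mu_N=\beta_N$ and $\mu_N\to1$. By \eqref{condZ} and \eqref{post},
\[
\tilde\rho_k-1\approx\beta_N+\frac{n-k}N\overline w-\overline{(2H_k-K_h*H_k)}.
\]
By continuity of $f$,
\[
2H_k-K_h*H_k=\frac1N\sum_{l\ne k}\frac{J_h(\cdot-Z_l)}{f(Z_l)}\approx\frac1N\sum_{l\ne k}\psi(\cdot,Z_l).
\]
Further, $\overline{\psi(\cdot,z)}=\psi^\circ(\cdot,z)+\overline{\psi_1}$, and $\psi_1=J_h*w+o(1)$ tends to $w$ in $L^2(g)$. Since $(n-k)-(n-1)=-(k-1)$, we arrive at
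\begin{equation}\label{onesite}
\tilde\rho_k-1\approx L_k,\qquad L_k:=\ell_k-\frac1N\sum_{l\ne k}\psi^\circ(\cdot,Z_l).
\end{equation}
Evaluated at the $k$th coordinate, $L_k$ is exactly $L$ minus its $g$-average over that coordinate.

We have $|L_k|\le|\beta_N|+C(t+\nu+e*\nu)$. So $L_k$ is polynomially bounded, $\|L_k\|^2\le C/n$, and $\sup_S|L_k|=o(1)$ w.o.p. In particular $\sum_kE\av{L_k^4}\to0$.

\proofpart{5}{Bounded $\sigma_{N,n}$.}
Pass to a subsequence along which $\sigma_{N,n}\to\sigma$. Let $R$ be the density of $Z$ under $P$, relative to $Q$. Part 4 and Proposition~\ref{p:clt} verify the hypotheses of Proposition~\ref{p:glue}. Hence $\log R=L-\sigma^2/2+o_P(1)$ under $Q$.

Since $R$ and $p_N^n/\prod_kg(z_k)$ differ by $o(1)$ in $L^1(Q)$, statement (a) follows. Also, with $\xi$ standard normal,
\[
\TV_{N,n}=E_Q(1-R)_++o(1)\to E\{1-\exp(\sigma\xi-\sigma^2/2)\}_+=2\Phi(\sigma/2)-1 .
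\]

\proofpart{6}{Unbounded $\sigma_{N,n}$.}
Suppose that $\sigma_{N,n}\to\infty$, and fix $B>0$. Let $n'\le n$ be the first size with $\sigma_{N,n'}\ge B$. The increments of $\sigma_{N,n}^2$ in $n$ are bounded, so $\sigma_{N,n'}$ is bounded. The first $n'$ draws form a g-DS subsample of size $n'$. By Part 5,
\[
\TV_{N,n}\ge\TV_{N,n'}\ge2\Phi(B/2)-1-o(1).
\]
As $B$ is arbitrary, $\TV_{N,n}\to1$. Every sequence $n_N$ has a subsequence covered by Part 5 or by this argument, which proves (b). Statement (c) follows from (b), \eqref{order} and $n^*\to\infty$.
\end{proof}

The next proof follows the martingale method of \citet{hall} for degenerate $U$-statistics.

\begin{proposition}\label{p:clt}
Suppose that $\sigma_{N,n}\to\sigma<\infty$. Under $Q$, the statistic $L$ converges in law to $\mathcal N(0,\sigma^2)$. Moreover $E_QL^2\to\sigma^2$ and $\sum_kE_QL_k^2\le2E_QL^2$.
\end{proposition}
\begin{proof}
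The terms of $L$ are centered and orthogonal, and each occurs in at most two of the $L_k$. By continuity of translation in $L^2$,
\[
E_Q\psi^\circ(z_1,z_2)^2=\iint J_h(x-z)^2w(x)w(z)\,dx\,dz+O(1)=h^{-q}\Big\{\int J^2\int w^2+o(1)\Big\}.
\]
This proves the two claims on second moments.

Put $\Xi_k=N^{-1}\sum_{l<k}\psi^\circ(\cdot,z_l)$. Then $L=\sum_k(\ell_k-\Xi_k)(z_k)$ is a sum of martingale differences. By the martingale central limit theorem \citep[Chapter 3]{hh}, it suffices that their fourth moments sum to $o(1)$, and that $\sum_k\|\ell_k-\Xi_k\|_g^2\to\sigma^2$ in probability. We use that $v=n^2/(N\lambda)$ and $n^3/N^2$ are bounded, and that
\begin{equation}\label{psib}
|\psi^\circ(x,z)|\le C\big(1+h^{-q}1\{|x-z|\le2h\}\big).
\end{equation}

Since $\sup_S|\ell_k|=o(1)$, we have $\sum_k\av{\ell_k^4}\to0$. By \eqref{psib},
\[
\sum_kE_Q\av{\Xi_k^4}\le\frac{Cn(nh^{-3q}+n^2h^{-2q})}{N^4}=C\Big(\frac v{\lambda^2}+\frac{vt}\lambda\Big)\to0 .
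\]

The sum $\sum_k\|\ell_k-\Xi_k\|_g^2$ has mean $E_QL^2$, so it remains to bound its fluctuations. By \eqref{psib} and Schur's test, $\psi^\circ$ defines an operator of norm at most $C$ on $L^2(g)$. Hence
\[
E_Q\Big(\sum_k\av{\ell_k\Xi_k}\Big)^2\le\frac{Cn}{N^2}\Big(\sum_k\|\ell_k\|_g\Big)^2\le Ct^2\to0 .
\]
Finally, $\|\Xi_k\|_g^2=N^{-2}\sum_{l,l'<k}\Gamma(z_l,z_{l'})$, where $\Gamma(z,z')=\av{\psi^\circ(\cdot,z)\psi^\circ(\cdot,z')}$. This kernel is centered in each variable and satisfies \eqref{psib} with $4h$ in place of $2h$. Treating diagonal and off-diagonal terms separately, we see that the standard deviation of $\sum_k\|\Xi_k\|_g^2$ is at most
\[
\frac{Cn}{N^2}\big(n^{1/2}h^{-q}+nh^{-q/2}\big)=C\Big(\frac{n^{3/2}}{N\lambda}+vh^{q/2}\Big)\to0 .\qedhere
\]
\end{proof}

Let $E_k$ denote integration over the $k$th coordinate of a product probability measure $Q$. We use two standard inequalities \citep[Chapters 3 and 4]{blm}.
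\begin{itemize}
\item The Efron--Stein inequality: $\Var_QU\le\sum_kE_Q(U-U_k)^2$ whenever $U_k$ does not depend on the $k$th coordinate.
\item Subadditivity of entropy: $E_Q[R\log R]\le\sum_kE_Q[R\log(R/E_kR)]$ for every probability density $R$.
\end{itemize}

\begin{proposition}\label{p:glue}
For each $N$, let $R>0$ be a probability density relative to a product probability measure $Q$, and let $L\in L^2(Q)$. Put $L_k=L-E_kL$, $\rho_k=R/E_kR$ and $E^{(k)}\varphi=E_Q[\varphi\,E_kR]$. Suppose that $\rho_k=\tilde\rho_k+\zeta_k\le\exp(N^2)$ with $\tilde\rho_k,\zeta_k\ge0$, and that
\begin{gather}
\sum_kE^{(k)}\big[(\tilde\rho_k-1-L_k)^2+L_k^4+N^2\zeta_k\big]\to0,\label{h1}\\
E_QL^2+\sum_k\big(E_QL_k^2+E^{(k)}L_k^2\big)=O(1).\label{h2}
\end{gather}
If $L$ converges in law to $\mathcal N(0,\sigma^2)$ under $Q$, then $R\exp(-L)\to\exp(-\sigma^2/2)$ in $Q$-probability.
\end{proposition}
\begin{proof}
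Let $\phi(x)=x\log x-x+1$. Then $\phi(x)\le(x-1)^2$, and $\phi'\le N^2$ on $(0,\exp(N^2)]$. Subadditivity of entropy gives
\[
E_Q[R\log R]\le\sum_kE^{(k)}\phi(\rho_k)\le\sum_kE^{(k)}\big[(\tilde\rho_k-1)^2+N^2\zeta_k\big]=O(1).
\]
So $R$ is uniformly integrable.

Fix $a,B>0$ and put
\[
V=\min\{a,(R\exp(-L))^{1/2}\},\qquad \chi=(1-|L|/B)_+ .
\]
Define $V_k$ and $\chi_k$ in the same way from $E_kR$ and $E_kL$. Then
\[
|V\chi-V_k\chi_k|\le a|L_k|/B+\min\{\chi,\chi_k\}\,|V-V_k| .
\]
Where the minimum is positive, $|L|\le B$ and $|L_k|\le2B$. There
\begin{align*}
(V-V_k)^2&\le\exp(-L)\,(E_kR)\,\{\rho_k^{1/2}-\exp(L_k/2)\}^2\\
&\le C_B\,(E_kR)\,\{\zeta_k+(\tilde\rho_k-1-L_k)^2+L_k^4\}.
\end{align*}
By the Efron--Stein inequality, \eqref{h1} and \eqref{h2}, we get $\Var_Q(V\chi)\le Ca^2/B^2+o(1)$. Also $E_Q(V-V\chi)^2\le a^2E_QL^2/B^2$. Letting $N\to\infty$ and then $B\to\infty$ shows that $\Var_QV\to0$ for every $a$.

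The variables $R\exp(-L)$ are tight. By what we have just shown, any subsequential limit in law is a constant $\vartheta\ge0$. Along that subsequence $R$ converges in law to $\vartheta\exp(\sigma\xi)$, with $\xi$ standard normal. Uniform integrability and $E_QR=1$ force $\vartheta=\exp(-\sigma^2/2)$.
\end{proof}

\section{Proof of Theorem~\ref{t:rate}}\label{s:C}
\begin{proof}\leavevmode
\proofpart{1}{The upper bound.}
The class $\mathcal F$ is equicontinuous, so $f_m\to f$ uniformly over $\mathcal F$, and Assumption~\ref{a:reg} holds with common constants. Moreover $|\iota|\le C|g-K_h*g|+o(1)$ uniformly over $\mathcal F$, and $\iota$ vanishes at distance more than $h$ from $S$. Hence all the estimates of Appendix~\ref{s:A} are uniform over $\mathcal F$.

For $x\in S$, let $v(u)$ be the average of $f$ over the ball of radius $u$ about $x$. By Taylor's formula, $v(u)$ is a polynomial of degree at most $M-1$ with constant term $f(x)$, plus $O(u^s)$. As $f(x)\ge\varepsilon_0$, the same holds for $1/v(u)$, with constant term $1/f(x)$.

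Now $f_m(x)=v(mh/M)$, $\sum_mc_m=1$, and $\sum_mc_mm^j=0$ for $1\le j\le M-1$. So $r_h=1/f+O(h^s)$, and \eqref{bflat} gives $\beta_N=O(h^s)$, uniformly on $S$ and over $\mathcal F$. Since $h^s=(N^{-1}\log^2N)^{s/q}$, statement (a) follows from \eqref{main}.

\proofpart{2}{The lower bound.}
Let $f$ satisfy the two constraints of $\mathcal F$ strictly. Let $\varphi$ be a smooth density supported in the unit ball, with $\varphi(0)>0$. Put $\eta=\varphi(0)/\{2f(z_1)\}$ and $\delta=(\eta/N)^{1/q}$, and define
\[
\tilde f(x)=(1-\alpha)f(x)+\theta\delta^s\varphi\Big(\frac{x-z_1}\delta\Big),\qquad\alpha=\theta\delta^{s+q}.
\]
For a small fixed $\theta>0$ and all large $N$, the density $\tilde f$ belongs to $\mathcal F$.

Let $\varepsilon=N\alpha=\eta\theta\delta^s\asymp N^{-s/q}$. We have $\tilde f\ge(1-\alpha)f$ everywhere, and $\tilde f(z_1)\ge(1-\alpha)(1+2\varepsilon)f(z_1)$. Since $a\ge0$ in \eqref{rule},
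\[
p_{\tilde f}(z)\ge(1-\alpha)^N(1+2\varepsilon)p_f(z)\ge(1-\varepsilon)(1+2\varepsilon)p_f(z)\ge(1+\varepsilon/2)p_f(z)
\]
for large $N$. For small $\varepsilon$ we have $(1+\varepsilon/5)/(1-\varepsilon/5)<1+\varepsilon/2$. So the relative error exceeds $\varepsilon/5$ under at least one of $f$ and $\tilde f$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.
\bibitem[Bresler and Nagaraj(2017)]{bn} Bresler, G. and Nagaraj, D. M. (2017). Stein's method for stationary distributions of Markov chains and application to Ising models. arXiv:1712.05743.
\bibitem[Chatterjee(2008)]{chatterjee} Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability} 36, 1584--1610.
\bibitem[Delyon and Portier(2016)]{dp} Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. \emph{Bernoulli} 22, 2177--2208.
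\bibitem[Hall(1984)]{hall} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.
\bibitem[Hall and Heyde(1980)]{hh} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Reinert and Ross(2017)]{rr} Reinert, G. and Ross, N. (2017). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. arXiv:1712.05736.
\bibitem[Shang(2023)]{shang23} Shang, B. (2023). On convergence rate of the generalized diversity subsampling method. arXiv preprint, September 2023.
\bibitem[Shang et al.(2022)]{sam22} Shang, B., Apley, D. W. and Mehrotra, S. (2022). Diversity subsampling: custom subsamples from large data sets. arXiv preprint.
\bibitem[Shin et al.(2026)]{shin} Shin, S., Pang, J. and Jun, K.-S. (2026). Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639.
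\bibitem[Skare et al.(2003)]{skare} Skare, \O., B\o lviken, E. and Holden, L. (2003). Improved sampling-importance resampling and reduced bias importance sampling. \emph{Scandinavian Journal of Statistics} 30, 719--737.
\bibitem[Sricharan et al.(2012)]{swh} Sricharan, K., Wei, D. and Hero, A. O. (2012). Ensemble estimators for multivariate entropy estimation. arXiv:1203.5829.
\bibitem[Thams et al.(2021)]{thams} Thams, N., Saengkyongam, S., Pfister, N. and Peters, J. (2021). Statistical testing under distributional shifts. arXiv:2105.10821.
\end{thebibliography}

\end{document}
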